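\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\KK{\mathcal{K}}
\def\WW{\mathcal{W}}
\def\UU{\mathcal{U}}
\def\OO{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tY}{\widetilde Y}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}
\title{The worst-case rate of convergence for canonical $U$-statistics of arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For i.i.d.\ observations and a fixed canonical kernel with finite $p$-th moment,
$2<p\le4$, the Kolmogorov distance between the normalized $U$-statistic and its
limit is shown to be $O(n^{1/p-1/2})$. No rank or eigenvalue condition is imposed;
the constant depends on the kernel and on the law of the observations. The exponent
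is the same for all orders $m\ge2$ and is optimal for each of them. Under a fourth
moment condition, the worst-case exponent is also found for every Hoeffding rank $r\ge2$.
\end{abstract}
\end{frontmatter}

\section{Introduction and main results.}

This paper concerns the accuracy with which a canonical $U$-statistic is approximated
by its limit, a multiple Wiener--It\^o integral (Dynkin and Mandelbaum (1983)).
Sharp estimates usually require the limit to have a rapidly decreasing
characteristic function. For the second order, Bentkus and G\"otze (1999) assume nine
nonzero eigenvalues. For the third order, symmetrization leads to
$\E\det(I+t^2AA^T)^{-1/2}$, where $A$ is a Gaussian matrix with dependent entries.
Volodko (2012) bounded the small deviations of $\det AA^T$ under a condition on
conditional variances, for use in the expansions of Borisov and Volodko (2016).
The replacement method needs no condition of this kind, but for statistics of order $m$
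it gives exponents of size $1/m$ (Mossel et al.\ (2010), Huang et al.\ (2024)).

For kernels of Hoeffding rank two with three moments, Liu et al.\ (2026) recently obtained
the optimal rate $n^{-\min(\rho,3)/6}$, where $\rho$ is the number of nonzero
eigenvalues. The rate $n^{-1/4}$ for one eigenvalue and four moments appears in their
Lemma 3.3. We show that no canonical statistic of a higher order has a worse rate than
this quadratic case with one eigenvalue.

Let $X,X_1,X_2,\dots$ be i.i.d.\ with law $P$ on a measurable space. A symmetric kernel
$h\in L^2(P^m)$ is \emph{canonical} if $\E h(X,x_2,\dots,x_m)=0$ almost everywhere. Put
\[
 U_n(h)=n^{-m/2}\sum_{i_1,\dots,i_m\le n\ \mathrm{distinct}}h(X_{i_1},\dots,X_{i_m}).
\]
Denote by $I(h)$ the $m$-fold integral of $h$ with respect to an isonormal process on
$L^2(P)$, and let $d_K(V,V')=\sup_x|\P(V\le x)-\P(V'\le x)|$.

\begin{thm}
{\rm(i)} Let $2<p\le4$, and let $h\in L^p(P^m)$ be a canonical kernel of any order $m$. Then
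\[
 d_K\big(U_n(h),I(h)\big)\le Cn^{1/p-1/2}.
\]
{\rm(ii)} Let $2<p\le3$, and let $h_d\in L^p(P^d)$, $1\le d\le m$, be canonical. Then
\[
 d_K\Big(\sum_dU_n(h_d),\sum_dI(h_d)\Big)\le Cn^{1/p-1/2}.
\]
The constants depend on $p$, $P$ and the kernels, but not on $n$.
\end{thm}

Thus, in (i), three moments give $n^{-1/6}$ and four give $n^{-1/4}$. Particular kernels
may of course have a faster rate. Our constants are not explicit.

\begin{rem}
The exponents are optimal. For each $m\ge2$ there are a law $P$ and a bounded canonical
kernel of order $m$ for which the distance in {\rm(i)} is at least $cn^{-1/4}$ for large $n$.
For $2<p<p'<4$ there is such an example in $L^p$ with distance at least $cn^{1/p'-1/2}$.
In {\rm(ii)} the distance can be at least $cn^{-1/6}$ for bounded kernels and $m=3$.
\end{rem}

Now let $h$ be any symmetric kernel of order $m$, with Hoeffding projections
$h_1,\dots,h_m$. Let $h_r$ be the first nonzero one, so that $r$ is the Hoeffding rank.
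Let $\bar U_n$ be the average of $h-\E h$ over the $m$-subsets of the sample.
The proof of Theorem 1.1 also gives the following.

\begin{cor}
If $h\in L^2(P^m)$ and $h_r\in L^p(P^r)$, $2<p\le4$, then for $n\ge m$
\[
 d_K\Big(n^{r/2}\bar U_n,\binom mrI(h_r)\Big)\le C\big(n^{1/p-1/2}+\omega_r(n^{-1/2})\big),
\]
where $C=C(p,P,h)$ and
\[
 \omega_r(\eta)=\begin{cases}\eta^{1/2},&r\le3,\\
 \eta^{1/2}\log(2+1/\eta),&r=4,\\ \eta^{2/r},&r\ge5.\end{cases}
\]
\end{cor}

\begin{rem}
For each $r\ge5$ there are a law $P$ and a bounded kernel of rank $r$ for which this
distance is at least $cn^{-1/r}$ for large $n$. Hence, under four moments, the worst-case
exponent for rank $r\ge2$ is $1/\max(4,r)$. We do not claim that the logarithm for $r=4$
is necessary.
\end{rem}

The proof represents the limit as $F(Y)$, where $F$ is a polynomial and $Y$ is a finite
vector of multiple integrals with a smooth density. The corresponding identity for
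$U$-statistics holds up to a Taylor series in the derivatives of $F$. For $p\ge3$ its
coefficients of order $j$ have size at most $n^{-j/6}$, so the error acts as a small shift
of the argument of $F$. This removes the dependence on $m$. In case (i), moreover, $F$
solves an elliptic equation, which improves $1/6$ to $1/4$ when $p=4$.

Several ingredients adapt known ideas. Kane (2012) gave approximate decompositions of
Gaussian polynomials into well distributed ones, and used B\'ezout's theorem for
anticoncentration. Generators modulo decomposable elements are used by Erman et al.\ (2019),
and the differentiation in Lemma \ref{gen} is modelled on Schmidt (1985). Symmetrization,
random signs and the omission of a block of observations follow G\"otze (1979) and
Bentkus and G\"otze (1999). Estimate \eqref{crit} is an elementary polynomial analogue of
the bounds of Naber and Valtorta (2017) for critical sets.

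\section{Proofs.}

\subsection{Proof of Theorem 1.1.}

Put $\beta=n^{1/p-1/2}$, so that $n^{-1/4}\le\beta\le1$. Constants $c,C$ never depend on $n$
or on the argument $x$ of the distribution function. The letter $A$ denotes an arbitrarily
large exponent, on which they may depend. We may assume that $L^2(P)$ is separable and that
the limit variable, denoted by $\Xi$, is nonzero. For the product formula, the Malliavin
derivative $\mathsf D$ and the Ornstein--Uhlenbeck generator $\mathsf L$, see Janson (1997)
and Nourdin and Peccati (2012).

\medskip\noindent{\bf Step 1. Generators.}
Let $\KK_d$ be the space of canonical kernels in $L^p(P^d)$. Let $\WW$ be the linear span of
$1$ and all $I(q)$, $q\in\KK_d$, $d\ge1$. A contraction of two kernels is bounded by the
product of their $L^2$-norms in the contracted arguments, so it belongs to $L^p$. By the
product formula, $\WW$ is an algebra. Define a linear map $\UU_n$ on $\WW$ by $\UU_n1=1$ and
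$\UU_nI(q)=U_n(q)$. Our statistic is $\UU_n\Xi$.

For $q\in\KK_d$ and bounded functions $u_1,\dots,u_j$, the \emph{section} $q[u_1,\dots,u_j]$
is obtained by integrating $j$ arguments of $q$ against $u_1dP,\dots,u_jdP$. For $j<d$ it
belongs to $\KK_{d-j}$. Call $q$ \emph{rich} if for every $\nu$ there are bounded $u^j_a$,
$j<d$, $a\le\nu$, such that the $\nu^{d-1}$ functions
\[
 g_{\mathbf a}=q[u^1_{a_1},\dots,u^{d-1}_{a_{d-1}}],\qquad \mathbf a\in\{1,\dots,\nu\}^{d-1},
\]
are linearly independent in $L^p(P)$. For $d=1$ this means $q\ne0$. For a rich kernel we can
add bounded $u^d_b$, $b\le\nu^{d-1}$, so that the following square matrix is invertible:
\begin{equation}\label{Mq}
 M_q=\big(q[u^1_{a_1},\dots,u^{d-1}_{a_{d-1}},u^d_b]\big)_{\mathbf a,b}.
\end{equation}

\begin{lem}\label{gen}
There is a family of kernels in $\bigcup_d\KK_d$, called generators, with two properties.
Every nontrivial linear combination of generators of the same order is rich. Every element
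of $\WW$ of order at most $m$ is a polynomial of degree at most $m$ in finitely many
integrals of generators.
\end{lem}

\begin{proof}
Let $\KK'_d\subset\KK_d$ be the algebraic span of the symmetrized tensor products of kernels
of smaller positive orders, with $\KK_1'=\{0\}$. We show that a kernel $q\in\KK_d$, $d\ge2$,
which is not rich lies in $\KK'_d$.

Take $\nu$ for which richness fails. Choose the $u^j_a$ to maximize the dimension of the span
of the $g_{\mathbf a}$. Let $g_{\mathbf b}$, $\mathbf b\in B$, be a basis of this span, with
bounded dual functions $v_{\mathbf b}$, and fix $\mathbf a\notin B$. Given bounded
$z_1,\dots,z_d$, replace $u^j_{a_j}$ by $u^j_{a_j}+s_jz_j$ for $j<d$. For small $s$ the
functions $g_{\mathbf b}(s)$ remain independent, so maximality gives
\[
 g_{\mathbf a}(s)=\sum_{\mathbf b\in B}c_{\mathbf b}(s)g_{\mathbf b}(s).
\]
By Cramer's rule, $c_{\mathbf b}(s)$ is a smooth function of the numbers
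$\int g_{\mathbf e}(s)v_{\mathbf b'}\,dP$, and this function does not depend on the $z_j$.
Apply $\partial_{s_1}\cdots\partial_{s_{d-1}}$ at $s=0$ and integrate against $z_d\,dP$.
The left side becomes $q[z_1,\dots,z_d]$. On the right, at least one derivative must fall on
$c_{\mathbf b}$, since $g_{\mathbf b}$ does not depend on $s_j$ when $b_j\ne a_j$. By the
chain rule, the right side is a fixed linear combination of products of at least two sections
of $q$, evaluated on disjoint nonempty groups of the $z_j$. Product functions determine a
kernel, so $q\in\KK'_d$ after symmetrization.

As generators of order $d$ take representatives of a Hamel basis of $\KK_d/\KK'_d$. The first
property follows. The second follows by induction on the order, because
$I(f\,\widetilde\otimes\,f')-I(f)I(f')$ is an element of $\WW$ of smaller order.
\end{proof}

Write $\Xi=F(Y_1,\dots,Y_{k_0})$, where $Y_i=I(q_i)$ for distinct generators $q_i$ and
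$1\le\deg F\le m$. The algebra $\WW$ is invariant under $\mathsf L$, so it contains
\[
 \langle\mathsf DY_i,\mathsf DY_j\rangle
 =\tfrac12\big(\mathsf L(Y_iY_j)-Y_i\mathsf LY_j-Y_j\mathsf LY_i\big).
\]
Extend the list to distinct generators $q_1,\dots,q_k$ so that, with $Y=(I(q_i))_{i\le k}$,
\begin{equation}\label{coef}
 \mathsf LY_i=b_i(Y),\qquad\langle\mathsf DY_i,\mathsf DY_j\rangle=\Gamma_{ij}(Y),
 \qquad i,j\le k_0,
\end{equation}
for some polynomials $b_i$ and $\Gamma_{ij}=\Gamma_{ji}$. We regard $F$ as a polynomial on
$\R^k$ and put $Y^{(n)}=(U_n(q_i))_{i\le k}$.

\medskip\noindent{\bf Step 2. Characteristic functions.}
For a $d$-linear form $a$ on Euclidean spaces $E_1,\dots,E_d$ put
$\phi(a)=\E e^{ia(\zeta_1,\dots,\zeta_d)}$, where the $\zeta_j$ are independent standard
Gaussian vectors. The next lemma takes the place of a determinant estimate. As in
Volodko (2012), the comparison is with a product of independent variables.

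\begin{lem}\label{gauss}
Let $O_j:\R^\nu\to E_j$, $j<d$, and $O_d:\R^{\nu^{d-1}}\to E_d$ be linear maps of norm at most
$1$. If all singular values of
$\big(a(O_1e_{a_1},\dots,O_{d-1}e_{a_{d-1}},O_de_b)\big)_{\mathbf a,b}$ are at least $\tau$,
then $0\le\phi(a)\le C_{\nu,d}\,\tau^{1-\nu}$.
\end{lem}

\begin{proof}
Integration in $\zeta_j$ gives $\phi(a)=\E e^{-|w|^2/2}$, where $w$ is the vector of
coefficients of $\zeta_j$. Since $|O_j^Tw|\le|w|$, composition with $O_j$ can only increase
$\phi$. After composing in all arguments we get
$\phi(a)\le\E\exp(-\frac{\tau^2}2\prod_{j<d}|\zeta_j|^2)$ with $\zeta_j\in\R^\nu$. Now use
$e^{-s^2/2}\le Cs^{1-\nu}$ and $\E|\zeta_j|^{1-\nu}<\infty$.
\end{proof}

\begin{lem}\label{lind}
If $f$ and its derivatives up to order three are bounded by $1$, then
$|\E f(Y^{(n)})-\E f(Y)|\le C\beta^2$.
\end{lem}

\begin{proof}
This is the usual replacement argument. Put $s=\min(p,3)$. The constants below depend only on
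$s$, $k$, the orders and the $L^s$-norms of the kernels. We may therefore suppose that the
kernels are finite sums of products of bounded centered functions $\varphi_a$. Replace the
vectors $(\varphi_a(X_i))_a$ one at a time by $(B_i(\varphi_a))_a$, where the $B_i$ are
independent isonormal processes. The statistic is affine in each vector, and the first two
moments match.

The part of a mixed sum which involves a given index has $L^s$-norm at most $Cn^{-1/2}$.
To see this, iterate the martingale inequality $\|\sum d_j\|_s^2\le C\sum\|d_j\|_s^2$ and
apply the equivalence of Gaussian chaos moments to the single terms. By Taylor's formula
the total error is at most $Cn^{1-s/2}\le C\beta^2$. The final sum is the off-diagonal part of
the multiple integral with respect to $n^{-1/2}\sum B_i$. It differs from that integral by
$O(n^{-1/2})$ in $L^2$.
\end{proof}

Realize $X_i$ as $X_i^{\eps_i}$, where the $X_i^{\pm}$ are independent copies of $X$ and the
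$\eps_i$ are independent symmetric signs. Let $\E_\eps$, $\P_\eps$ and $\|\cdot\|_\eps$ denote
expectation, probability and $L^2$-norm given all the pairs $X_i^\pm$. For a polynomial $W$ of
bounded degree in the signs, the inequalities of Bonami and Paley--Zygmund give
\begin{equation}\label{bon}
 (\E_\eps|W|^s)^{1/s}\le C_s\|W\|_\eps,\qquad\P_\eps(|W|\ge\|W\|_\eps/2)\ge c.
\end{equation}

Put $v=\|Y^{(n)}\|_\eps$. By \eqref{bon} and Lemma \ref{lind}, applied to a smooth cutoff,
$\P(v>u)\le C_Au^{-A}+C_0\beta^2$, with $C_0$ independent of $A$. Let $v_n$ be the least
$u\ge0$ such that $\P(v>u)\le2C_0\beta^2$, and let $\Omega_n=\{v\le v_n\}$. Then
\begin{equation}\label{omega}
 \P(\Omega_n^c)\le2C_0\beta^2,\qquad\P(\Omega_n,\,v>u)\le2C_Au^{-A}\quad(u>0).
\end{equation}
Let $\psi_b(t)\le1$ be the supremum of $|\E_\eps We^{it\cdot Y^{(n)}}|$ over polynomials $W$
in the signs with degree at most $b$ and $\|W\|_\eps\le1$.

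\begin{lem}\label{key}
For all $A$ and $b$, and $|t|\le n^{1/4}$, we have $\E[\psi_b(t);\Omega_n]\le C(1+|t|)^{-A}$.
\end{lem}

\begin{proof}
We may assume that $T=|t|$ is large. Let $\bar m$ be the largest order of the $q_i$, and let
$t^{(j)}$ be the part of $t$ belonging to order $j$. Put $\sigma=(p-2)/(4p)$ and
$\gamma_j=\sigma(4\bar m)^{-j}$. Let $d$ be the largest order with $|t^{(d)}|\ge T^{\gamma_d}$,
and set $\gamma=\gamma_{d+1}$. Write $t\cdot Y^{(n)}=\Phi+\Psi$, where $\Psi$ collects the
orders above $d$. Then $\|\Psi\|_\eps\le CT^\gamma v$. The part of $\Phi$ of order $d$ is
$|t^{(d)}|U_n(q)$, where $q$ ranges over a compact set of rich kernels. Define
\[
 \ell=\big\lceil n(T^\gamma/|t^{(d)}|)^{2/d}\big\rceil,\qquad
 \tau=|t^{(d)}|(\ell/n)^{d/2}.
\]
Then $T^2\le\ell\le2nT^{-6\gamma}$ and $T^\gamma\le\tau\le CT^\gamma\le C\ell^{\sigma/2}$.

\emph{One cell.} A cell $Q$ is a union of $d$ disjoint sets $B_1,\dots,B_d$ of $\ell$ indices
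each. Let $\E_Q$ denote averaging over its signs. For $i_j\in B_j$, the coefficient of
$\eps_{i_1}\cdots\eps_{i_d}$ in $\Phi$ is
\[
 a_{i_1\dots i_d}=d!\,\tau\ell^{-d/2}\int q\,d\eta_{i_1}\cdots d\eta_{i_d},\qquad
 \eta_i=\tfrac12(\delta_{X_i^+}-\delta_{X_i^-}).
\]
Apply the Cauchy--Schwarz inequality once in each $B_j$. All other monomials cancel, and
\begin{equation}\label{cs}
 |\E_Qe^{i\Phi}|^{2^d}\le\E_y e^{ia(y_1,\dots,y_d)},
\end{equation}
where the coordinates of $y_j\in\R^{B_j}$ are independent differences of two independent signs.

We impose two conditions on the pairs in $Q$. The first is that, for each index of $Q$, the sum
of $a_{i_1\dots i_d}^2$ over the tuples containing it is at most $\tau^2\ell^{-2\sigma}$.
This sum is $\tau^2/\ell$ times an average whose moment of order $p/2$ is bounded. So the
condition fails with probability at most $C\ell^{1-(1-2\sigma)p/2}=C\ell^{(2-p)/4}$.

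For the second, fix $\nu$. By compactness we can choose the functions in \eqref{Mq} from a
finite list so that $\|M_q^{-1}\|\le C$. Let $O_j$ have the columns
\[
 c_0\ell^{-1/2}\big(u^j_a(X_i^+)-u^j_a(X_i^-)\big)_{i\in B_j},
\]
where $c_0$ is so small that $\|O_j\|\le1$. The matrix in Lemma \ref{gauss} is then
$d!\,c_0^d\tau$ times a matrix of $d$-sample averages, with variances $O(1/\ell)$. The mean of
the latter matrix is $M_q$, because $q$ is canonical and
\[
 \E\,(u(X_i^+)-u(X_i^-))\eta_i=uP-(\E u(X))P.
\]
The second condition is that this matrix of averages lies within $(2\|M_q^{-1}\|)^{-1}$ of
$M_q$ in norm. It fails with probability $O(1/\ell)$.

Call $Q$ good if both conditions hold. For such a cell, replace the $y_j$ in \eqref{cs} by
Gaussian vectors, one at a time. If $w$ is the vector of coefficients of $y_j$, integration in
$y_j$ gives
\[
 \prod_i\cos^2w_i\le e^{-|w|^2/2}+\mathbf 1\{\max_i|w_i|>1\}.
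\]
By the first condition and the iterated Khinchin inequality,
$\|w_i\|_s\le C_s\tau\ell^{-\sigma}\le C_s\ell^{-\sigma/2}$. Hence \eqref{cs} is at most
$C\tau^{1-\nu}+C_s\ell^{1-s\sigma/2}$. Taking $\nu$ and $s$ large, we obtain
\begin{equation}\label{cell}
 |\E_Qe^{i\Phi}|\le CT^{-A}
\end{equation}
for every good cell, whatever the pairs and signs outside it.

\emph{Removal of $\Psi$.} Fix an integer $N\ge2A/\gamma$. Since $\ell\le2nT^{-6\gamma}$, there
is room for $L=\lceil T^{4\gamma}\rceil$ disjoint groups, each consisting of $b+\bar mN+1$
disjoint cells. Call a group good if all its cells are good. These events are independent and
have probability at least $3/4$ for large $T$. By Hoeffding's inequality and \eqref{omega},
after removing from $\Omega_n$ an event of probability $CT^{-A}$ we have at least $L/2$ good
groups and $v\le T^{\gamma/2}$.

A monomial of $\Psi$ meets at most $\bar m$ groups $G$, so
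$\sum_G\|\Psi-\E_G\Psi\|_\eps^2\le\bar m\|\Psi\|_\eps^2$. Thus for some good group,
$\Psi'=\Psi-\E_G\Psi$ satisfies $\|\Psi'\|_\eps\le CT^{-\gamma/2}$. By \eqref{bon},
\[
 \E_\eps We^{i(\Phi+\Psi)}=\E_\eps W'e^{i\E_G\Psi}e^{i\Phi}+O(T^{-A}),\qquad
 W'=W\sum_{j<N}\frac{(i\Psi')^j}{j!},
\]
and $\|W'\|_\eps\le C$. The degree of $W'$ is smaller than the number of cells in $G$, so each
of its monomials misses one of them. Accordingly $W'=\sum_{Q\subset G}W_Q$, an orthogonal sum
in which $W_Q$ is free of the signs in $Q$. The factor $e^{i\E_G\Psi}$ is also free of them.
Apply \eqref{cell} to each term.
\end{proof}

\noindent{\bf Step 3. Local estimates.}
Let $\xi$ be independent of everything else, with an even Schwartz density $\chi$ on $\R^k$
whose Fourier transform is supported in the unit ball. Put $\tY=Y^{(n)}+\beta\xi$. By the
density of $\tY$ on an event $\Omega$ we mean the density of the measure
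$\P(\tY\in\cdot\,,\Omega)$.

\begin{lem}\label{loc}
The vector $Y$ has a density $g$ with bounded derivatives of all orders, and
$g(y)\le C(1+|y|)^{-A}$. The total variation distance between $\tY$ and $Y$ is at most $C\beta$.
There is an event $\Omega'_n$ of probability at least $1-C\beta$ such that, for $u>0$, the
density of $\tY$ is at most
\[
 Cg\ \text{ on }\Omega'_n,\qquad Cu^{-2}\ \text{ on }\Omega'_n\cap\{|\xi|>u\},\qquad
 Cu^{-s'}\ \text{ on }\Omega'_n\cap\{|W|>u\}.
\]
Here $0<s'<s\le2$, and $W$ is any sum of functions of at most $b$ observations each, with
$b$ and $\E|W|^s$ bounded independently of $n$.
\end{lem}

\begin{proof}
Let $\varphi_n(t)=\E[e^{it\cdot Y^{(n)}};\Omega_n]$ and $\varphi(t)=\E e^{it\cdot Y}$. By
Lemma \ref{lind} and \eqref{omega}, $|\varphi_n-\varphi|\le C\beta^2(1+|t|)^3$. Letting
$n\to\infty$ in Lemma \ref{key} gives $|\varphi(t)|\le C(1+|t|)^{-A}$, hence the smoothness of
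$g$. As $g$ is bounded and Lipschitz, $g(y)^{k+1}\le C\P(|Y|\ge|y|-1)$, which gives its decay.

Let $g_n$ be the density of $\tY$ on $\Omega_n$. We have $1/\beta\le n^{1/4}$ and
$|\hat\chi(\beta t)-1|\le C\beta^2|t|^2$. Fourier inversion therefore gives
\[
 \|g_n-g\|_\infty\le C\int\min\{\beta^2(1+|t|)^3,(1+|t|)^{-A}\}\,dt\le C\beta^{3/2}.
\]
The total variation distance is at most
\[
 \int(g-g_n)_+\le C\int\min(g,\beta^{3/2})\le C\beta\int g^{1/3}\le C\beta.
\]
It follows that $\Omega_n'=\Omega_n\cap\{g(\tY)\ge\beta^{3/2}\}$ has the required probability,
and the first density bound holds. The second follows from Markov's inequality and Fourier
inversion with $|z|^2\chi(z)$ in place of $\chi(z)$.

For the third, put $J=\int_{|t|\le1/\beta}\psi_{2b}(t)\,dt$. Since $\psi_{2b}\le1$,
Lemma \ref{key} and Minkowski's inequality show that every moment of $J\mathbf 1_{\Omega_n}$ is
bounded. Condition on the pairs, and apply Fourier inversion with the weights $1$ and
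$W^2/u^2$. By \eqref{bon}, the conditional density of $\tY$ on $\{|W|>u\}$ is at most
\[
 CJ\min(1,\|W\|_\eps^2/u^2)\le CJ\|W\|_\eps^{s'}u^{-s'}.
\]
Also $\E\|W\|_\eps^s\le C\E|W|^s$ by \eqref{bon}. H\"older's inequality completes the proof.
\end{proof}

\noindent{\bf Step 4. Expansion of the statistic.}
The map $\UU_n$ is not multiplicative. We measure the defect by
\[
 R_\alpha=\UU_n\big[(Y-y)^\alpha\big]\Big|_{y=Y^{(n)}}.
\]
Clearly $R_0=1$, and $R_\alpha=0$ for $|\alpha|=1$. Put $\beta_j=\beta^j$ if $j\le2$ or $p\le3$,
and $\beta_j=\beta^{2j/3}$ otherwise.

\begin{lem}\label{rem}
If $N=|\alpha|\ge2$, then $\E|R_\alpha/\beta_N|^{p/N}\le C$.
\end{lem}

\begin{proof}
List the kernels in $Y^\alpha$, with repetitions, as $f_1,\dots,f_N$, of orders
$d_1,\dots,d_N$. Then
\begin{equation}\label{alt}
 R_\alpha=\sum_{z\in\{0,1\}^N}(-1)^{N-\sum z_e}\,
 \UU_n\Big[\prod_{z_e=1}I(f_e)\Big]\prod_{z_e=0}U_n(f_e).
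\end{equation}

Introduce commuting symbols $D_i^e$ and $\Delta^{ee'}$, $e<e'$, and call their superscripts
\emph{legs}. The value of a monomial is zero unless each $e$ occurs as a leg exactly $d_e$
times. In that case the value is computed from $\prod_ed_e!\,f_e$ as follows. A factor $D_i^e$
puts $X_i$ into an argument of $f_e$ and multiplies by $n^{-1/2}$. A factor $\Delta^{ee'}$
identifies an argument of $f_e$ with one of $f_{e'}$, integrates it against $P$, and
multiplies by $n^{-1}$. Values are extended linearly.

In the product formula, the term with $r_{ee'}$ contractions between $f_e$ and $f_{e'}$, and
with $l_e$ free arguments of $f_e$, has coefficient $\prod_e(d_e!/l_e!)/\prod r_{ee'}!$.
Applying $\UU_n$ and passing from ordered tuples of indices to sets cancels the factors $l_e!$.
Hence the summand in \eqref{alt}, without its sign, is the value of $\prod_{i\le n}L_i$, where
\[
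 L_i=\exp\Big(\sum_{e<e'}z_ez_{e'}\Delta^{ee'}\Big)\Big(1+\sum_ez_eD_i^e\Big)
 \prod_e\big(1+(1-z_e)D_i^e\big).
\]
No square $(D_i^e)^2$ occurs, and
\[
 L_i=1+\sum_eD_i^e+\sum_{e<e'}D_i^eD_i^{e'}
 -\sum_{e<e'}z_ez_{e'}\big(D_i^eD_i^{e'}-\Delta^{ee'}\big)+\cdots.
\]
The omitted monomials have at least three legs, and the coefficient of each depends only on
those $z_e$ for which $e$ is one of its legs. Thus $R_\alpha$ is a finite linear combination,
with coefficients independent of $n$, of sums
\[
 S=\sum_{i_1,\dots,i_l\ \mathrm{distinct}}
 \operatorname{value}\big(\pi^1_{i_1}\cdots\pi^l_{i_l}\big).
\]
Each factor $\pi_i$ has one of three types:
\begin{itemize}
\item[(a)] $D_i^e$;
\item[(b)] $D_i^eD_i^{e'}-\Delta^{ee'}$;
\item[(c)] a monomial with $j\ge2$ legs.
\end{itemize}
The alternating sum over $z$ removes every product whose coefficient is free of some $z_e$.
So the factors of type (b), together with those of type (c) with $j\ge3$, have at least $N$ legs.

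By Theorem 1 of de la Pe\~na and Montgomery-Smith (1995), any such sum over distinct indices
satisfies $\P(|S|\ge u)\le C\P(C|S'|\ge u)$ for all $u>0$. Here $S'$ is the same sum with an
independent sample for each of the $l$ indices. It suffices to estimate $S'$. For the moment we
omit the factor $n^{-1/2}$ carried by each leg.

Fix the samples and indices of type (c). Let $w_e$ be the $L^p$-norm of $f_e$ in the arguments
which have not been fixed. Let $l_a,l_b$ be the numbers of factors of types (a), (b). We claim
that the remaining sum has $L^{p/2}$-norm at most
\begin{equation}\label{low}
 Cn^{l_a/2+2l_b/p}\prod_ew_e.
\end{equation}
Its terms are centered in every variable of type (a) or (b). Symmetrization therefore bounds
its norm by a constant times that of the square function, in which we may drop the
restrictions on the indices. Since $1<p/2\le2$, the $\ell^2$-norm over the indices of type (b)
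is at most the $\ell^{p/2}$-norm. This gives the factor $n^{2l_b/p}$. Jensen's inequality
removes the centerings and the contractions, the contracted arguments becoming new independent
variables. What remains is $\|\prod_eG_e\|_{p/2}$, where $G_e$ is the $\ell^2$-norm of $f_e$
over its indices of type (a). Each variable occurs in at most two of the $G_e$. The
Cauchy--Schwarz inequality, one variable at a time, and then Minkowski's inequality give
\[
 \Big\|\prod_eG_e\Big\|_{p/2}\le\prod_e\|G_e\|_p\le n^{l_a/2}\prod_ew_e.
\]
This proves \eqref{low}.

Now sum \eqref{low} over the indices of type (c), one at a time. For at most $j$ nonnegative
sequences $\theta_e$, H\"older's inequality gives
\[
 \sum_{i\le n}\prod_e\theta_e(i)\le n^{\max(1,j/p)}
 \prod_e\Big(\frac1n\sum_{i\le n}\theta_e(i)^p\Big)^{1/p}.
\]
Restore the omitted powers of $n$. Given the samples of type (c), the $L^{p/2}$-norm of $S'$
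is at most $C\varkappa\prod_e\bar w_e$. Here $\bar w_e^{\,p}$ is the average of $w_e^p$ over
its indices, so $\E\bar w_e^{\,p}=\|f_e\|_p^p$. The number $\varkappa$ is a product of one
weight for each factor: $1$ for type (a), $\beta^2$ for type (b), and $n^{\max(1,j/p)-j/2}$
for type (c).

The last weight equals $1$ for $j=2$, equals $\beta^j$ for $j\ge p$, and equals
$n^{-1/2}\le\beta^2$ for $j=3<p$. The count of legs above shows that $\varkappa\le\beta_N$.
Since $p/N\le p/2$, we conclude that
\[
 \E|S'/\beta_N|^{p/N}\le C\,\E\prod_e\bar w_e^{\,p/N}\le C.\qedhere
\]
\end{proof}

Put
\[
 F_j(y)=\sum_{|\alpha|=j}|\partial^\alpha F(y)|,\qquad
 \Theta=1+|\xi|+\sum_{2\le|\alpha|\le m}|R_\alpha/\beta_{|\alpha|}|^{1/|\alpha|}.
\]
Apply $\UU_n$ to the identity $\Xi=\sum_\alpha\partial^\alpha F(y)(Y-y)^\alpha/\alpha!$ and then
substitute $y=\tY$. The factor $\UU_n[(Y-y)^\alpha]$ becomes
$\sum_{\alpha'\le\alpha}\binom{\alpha}{\alpha'}R_{\alpha'}(-\beta\xi)^{\alpha-\alpha'}$.
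As $\beta_i\beta^{j-i}\le\beta_j$ for $i\le j$, we get
\begin{equation}\label{taylor}
 |\UU_n\Xi-F(\tY)|\le C\sum_{j\ge1}\Theta^j\beta_jF_j(\tY).
\end{equation}
Apply Lemma \ref{loc} to $W=R_\alpha/\beta_N$ with $s=p/N$ and $s'=2/N$. For $u\ge1$, the
density of $\tY$ on $\Omega_n'\cap\{\Theta\ge u\}$ is then at most
\begin{equation}\label{joint}
 C\min(g,u^{-2})\le Cu^{-7/4}g^{1/8}.
\end{equation}

\noindent{\bf Step 5. Level sets of $F$.}
Define a finite measure and a family of sets by
\[
 \mu(B)=\int_Bg^{1/8}dy,\qquad
 N_\kappa(\delta)=\Big\{y:|F(y)-x|\le\sum_{j\ge\kappa}\delta^jF_j(y)\Big\}.
\]

\begin{lem}\label{tube}
The part of $N_1(\delta)$ in any cube of side $s$ has volume at most $C\delta s^{k-1}$.
Consequently $\mu(N_1(\delta))\le C\delta$.
\end{lem}

\begin{proof}
Fix a finite set of unit vectors $w$ on which no nonzero form of degree at most $m$ vanishes
identically. Then $F_j\le C\max_w|\partial_w^jF|$. Let $y\in N_1(\delta)$ lie outside the null
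set $\{F=x\}$. For some $w$ and $j\ge1$, the polynomial $f(z)=F(y+zw)-x$ satisfies
$0<|f(0)|\le C\delta^j|f^{(j)}(0)|$. If $\rho$ is the least modulus of its complex roots,
factorization gives $|f^{(j)}(0)/f(0)|\le(m/\rho)^j$. So $\rho\le C\delta$. On each line of
direction $w$ this confines $y$ to at most $m$ intervals of length $C\delta$. Apply Fubini's
theorem. The second assertion follows by summing over unit cubes.
\end{proof}

Let $\Gamma=(\Gamma_{ij})$ be the matrix in \eqref{coef}. For $\Lambda\ge2$, let $\OO_\Lambda$
be the set of $y$ such that $|y|\le\Lambda$ and all eigenvalues of $\Gamma(y)$ are at least
$1/\Lambda$.

\begin{lem}\label{flat}
Outside $\OO_\Lambda$ we have $g\le C\Lambda^{-A}$.
\end{lem}

\begin{proof}
We first show that, for fixed nonzero $w\in\R^{k_0}$,
\begin{equation}\label{sb}
 \P\big(w^T\Gamma(Y)w\le\rho^2\big)=O(\rho^A),\qquad\rho\to0.
\end{equation}
The top kernel $q$ of $V=\sum w_iY_i$ is rich; let $d$ be its order. Let $E\subset L^2(P)$ be
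spanned by the functions in \eqref{Mq}. Given the isonormal process on $E^\perp$, the variable
$V$ is a polynomial $f(\zeta)$ of a standard Gaussian vector in $E$, with leading form
$q[\zeta,\dots,\zeta]$. Moreover $w^T\Gamma(Y)w=\|\mathsf DV\|^2\ge|\nabla f(\zeta)|^2$.

For $d=1$ the gradient is a nonzero constant. For $d\ge2$ write
$\zeta=(\zeta_1+\dots+\zeta_{d-1})/\sqrt{d-1}$. Apply the Cauchy--Schwarz inequality in each
$\zeta_j$ to the indicator of $\{|\nabla f|\le\rho\}$. The alternating sum of the resulting
$2^{d-1}$ gradients is a nonzero multiple of
$q[\zeta_1-\zeta_1',\dots,\zeta_{d-1}-\zeta_{d-1}']$, projected on $E$. By Lemma \ref{gauss},
\[
 \P_\zeta(|\nabla f|\le\rho)^{2^{d-1}}\le e^{1/2}\phi\big((C\rho)^{-1}q|_E\big)
 \le C\rho^{\nu-1},
\]
uniformly in the conditioning. As $\nu$ is arbitrary, \eqref{sb} follows.

Suppose that $\Gamma(y_0)$ is not positive definite, and take $w\ne0$ with
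$w^T\Gamma(y_0)w\le0$. Then \eqref{sb} gives $\P(|Y-y_0|\le\rho)=O(\rho^A)$ for all $A$.
Since $g$ is smooth and nonnegative, it vanishes at $y_0$ with all its derivatives.

Let $\rho(y)$ be the distance from $y$ to the real zeros of $\det\Gamma$, or $1$ if there are
none. Taylor's formula gives $g(y)\le C\rho(y)^A$. The inequality of H\"ormander (1958), valid
for every real polynomial, states that $|\det\Gamma(y)|\ge c\rho(y)^a(1+|y|)^{-a'}$ for some
$a,a'>0$. Fix a small $\eta>0$. If $y\notin\OO_\Lambda$, $\Gamma(y)$ is positive definite and
$|y|\le\Lambda^\eta$, then $\det\Gamma(y)\le C\Lambda^{-1/2}$. Hence
$\rho(y)\le C\Lambda^{-1/(4a)}$, which gives the assertion. For $|y|>\Lambda^\eta$ use the
decay of $g$.
\end{proof}

\begin{lem}\label{ell}
Suppose that $\Xi=I(h)$ for a single kernel of order $m$. Then
$\mu(N_\kappa(\delta))\le C\omega_\kappa(\delta^\kappa)$ for $\kappa\ge3$. In particular,
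$\mu(N_3(\delta))\le C\delta^{3/2}$.
\end{lem}

\begin{proof}
We have $\mathsf L\Xi=-m\Xi$. By the chain rule and \eqref{coef},
\begin{equation}\label{pde}
 \sum_{i,l\le k_0}\Gamma_{il}\,\partial_i\partial_lF+\sum_{i\le k_0}b_i\,\partial_iF+mF=0
\end{equation}
at the point $Y$ almost surely. Since $Y$ has a density, \eqref{pde} is a polynomial identity.
Consider the sets
\[
 E_s=\big\{y:\max_{j\ge3}s^jF_j(y)>\max(sF_1(y),s^2F_2(y))\big\},
\]
which increase with $s$. We claim that
\begin{equation}\label{crit}
 \operatorname{vol}(E_s\cap\OO_\Lambda)\le\Lambda^Cs^2.
\end{equation}

Put $\lambda=\Lambda^{C_1}$, where $C_1$ is large. Until $C_1$ is fixed, the exponents $C$ do
not depend on it. We may assume $s\le\lambda^{-m-1}$, since otherwise \eqref{crit} is trivial.
Let $y\in E_s\cap\OO_\Lambda$. The largest $j\ge1$ maximizing $\rho^jF_j(y)$ is nondecreasing
in $\rho$, and lies between $3$ and $m$ for $\rho\ge s$. So for some
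$\rho\in\{s,\lambda s,\dots,\lambda^ms\}$ the same $j\ge3$ is a maximizer at $\rho$ and at
$\lambda\rho$. At the point $y$ we then have $F_j>0$, $\rho\le1/\lambda$, and
\begin{equation}\label{gap}
 F_l\le\rho F_j\quad(1\le l<j),\qquad F_{j+l}\le(\lambda\rho)^{-l}F_j\quad(l\ge1).
\end{equation}

Choose $\alpha$ with $|\alpha|=j-2$ so that the Hessian $M$ of $\partial^\alpha F$ at $y$, in
the first $k_0$ variables, has norm at least $cF_j$. Apply $\partial^\alpha$ to \eqref{pde}.
Apart from $\tr\Gamma M$, only derivatives of $F$ of orders $1,\dots,j-1$ appear. Thus
$|\tr\Gamma M|\le\Lambda^CF_j/\lambda$. On the other hand,
\[
 \tr(\Gamma M\Gamma M)=\|\Gamma^{1/2}M\Gamma^{1/2}\|_{HS}^2\ge c\Lambda^{-2}F_j^2.
\]
The difference $(\tr\Gamma M)^2-\tr(\Gamma M\Gamma M)$ is a linear combination of the
$2\times2$ minors of $M$, with coefficients bounded by $\Lambda^C$. For large $C_1$, some minor
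therefore has modulus at least $\Lambda^{-C}F_j^2$.

This minor is the Jacobian of a map $f$, formed by two derivatives of $F$ of order $j-1$, on
the plane through $y$ parallel to two coordinate axes. By \eqref{gap},
\[
 |f(y)|\le C\rho F_j,\qquad\|f'(y)^{-1}\|\le\frac{\Lambda^C}{F_j},\qquad
 \|f'(y')-f'(y)\|\le CF_j\frac{|y'-y|}{\lambda\rho}
\]
for $|y'-y|\le\lambda\rho$. For large $C_1$, the map $y'\mapsto y'-f'(y)^{-1}f(y')$ is a
contraction of a disc of radius $\Lambda^C\rho$ about $y$ into itself. Fix such a $C_1$. Then
$y$ is within $\Lambda^Cs$ of a zero of $f$ in this plane with nonzero Jacobian. By B\'ezout's
theorem each plane contains at most $m^2$ such zeros. There are finitely many choices of the
derivatives and the axes, so Fubini's theorem proves \eqref{crit}.

Next we pass from volume to covering. By Taylor's formula, each of $\max_{j\ge3}s^jF_j$ and
$\max_{j\ge1}s^jF_j$ varies by at most a constant factor over a cube of side $s$. Hence a cube
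which meets $E_{2s}$ lies in $E_{Cs}$. If it meets $\OO_\Lambda$ and $s\le\Lambda^{-C}$, it
also lies in $\OO_{2\Lambda}$. By \eqref{crit}, $E_{2s}\cap\OO_\Lambda$ is covered by
$\Lambda^Cs^{2-k}$ cubes of side $s$. For $\Lambda^{-C}<s\le1$ a bound of this form holds for
all of $\OO_\Lambda$.

We may assume that $\delta\le1$ is a power of $2$. If $\delta\le s\le1$ and
$y\in N_\kappa(\delta)\setminus E_s$, then
\[
 |F(y)-x|\le C(\delta/s)^\kappa\max(sF_1(y),s^2F_2(y)),
\]
so $y\in N_1(Cs(\delta/s)^{\kappa/2})$. By Lemma \ref{tube}, such points occupy a volume of at
most $Cs^k(\delta/s)^{\kappa/2}$ in a cube of side $s$. Split $\R^k$ into $E_\delta$, the
dyadic layers $E_{2s}\setminus E_s$, and the complement of $E_1$. This gives
\[
 \operatorname{vol}(N_\kappa(\delta)\cap\OO_\Lambda)
 \le\Lambda^C\sum_{\delta\le s\le1,\ s\ \mathrm{dyadic}}s^2(\delta/s)^{\kappa/2}
 \le\Lambda^C\omega_\kappa(\delta^\kappa).
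\]
Sum over dyadic $\Lambda$ using Lemma \ref{flat}.
\end{proof}

\noindent{\bf Step 6. Conclusion.}
By Lemma \ref{loc}, $d_K(F(\tY),\Xi)\le C\beta$. If exactly one of $\UU_n\Xi$ and $F(\tY)$ is
at most $x$, then $|F(\tY)-x|$ does not exceed the right side of \eqref{taylor}. On the event
$u\le\Theta<2u$ this puts $\tY$ in the set
\[
 B_u=\begin{cases}N_1(Cu\beta),&p\le3,\\
 N_1(Cu\beta)\cup N_3(Cu\beta^{2/3}),&p>3.\end{cases}
\]
The second case arises only in (i). By Lemmas \ref{tube} and \ref{ell},
$\mu(B_u)\le Cu^{3/2}\beta$. Now \eqref{joint} gives
\[
 d_K(\UU_n\Xi,F(\tY))\le C\beta+C\sum_{u=1,2,4,\dots}u^{-7/4}\mu(B_u)\le C\beta.
\]
This proves both parts of the theorem.\qed

\subsection{Proof of Remark 1.2.}

Let $X$ be real, with $\E X=0$ and $\E X^2=1$, and let $h=x_1\cdots x_m$. Then $I(h)=H_m(Z)$,
where $H_m$ is the monic Hermite polynomial and $Z$ is standard normal. Put
\[
 S=n^{-1/2}\sum X_i,\qquad T_2=n^{-1}\sum(X_i^2-1),\qquad T_j=n^{-j/2}\sum X_i^j\quad(j\ge3).
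\]
Taking the logarithm of the generating function $\prod(1+sX_i/\sqrt n)$, we find
\begin{equation}\label{one}
 U_n(h)=\Big[\exp\Big(\sum_{j\ge2}\frac{(-1)^{j-1}}jT_j\partial^j\Big)H_m\Big](S).
\end{equation}

Let $x_0$ be a point of local minimum of $H_m$, and $z_0=H_m(x_0)$. At critical points
$H_m''=-mH_m\ne0$. So $z_0<0$, and every solution of $H_m=z_0$ is a regular point or a strict
local minimum. Consequently
\begin{equation}\label{left}
 \P(z_0-\eta\le H_m(Z)<z_0)=O(\eta).
\end{equation}

Take $X$ symmetric with $\P(|X|=1)=1/2$. Let it either be bounded, in which case we put $p'=4$,
or satisfy $\P(|X|>u)\sim cu^{-p'}$ with $p<p'<4$. Put $b=n^{1/p'-1/2}$. Then $T_2/b^2$
converges in law to a normal or stable variable whose support is $\R$. Also
$\sum|X_i/\sqrt n|^j=O_\P(b^j)$ for $j\ge4$. By symmetry, the observations with $|X_i|\ne1$
contribute $O_\P(1)$ to $S$ and $O_\P(b^3)$ to $T_3$.

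Condition on all the $|X_i|$ and on the signs of the observations with $|X_i|\ne1$. With
probability bounded below, the preceding bounds for $j\le m$ hold with a fixed constant,
$b^2\le T_2\le2b^2$, and at least $n/3$ signs remain free. By the local de Moivre--Laplace
theorem, $|S-x_0|\le b/2$ then has conditional probability at least $cb$. On this event the
free signs contribute $O(1/n)$ to $T_3$, and \eqref{one} gives
\[
 U_n(h)-z_0=\tfrac12H_m''(x_0)\big((S-x_0)^2-T_2\big)+O(b^3)\in[-Cb^2,0).
\]
Comparison with \eqref{left} shows that $d_K(U_n(h),I(h))\ge cb$ for large $n$.

For the last assertion let $X$ be centered with values $(1\pm\sqrt5)/2$, so that $X^2=1+X$.
With $\eta=n^{-1/2}$, formula \eqref{one} gives
\[
 U_n(x_1x_2x_3)+3U_n(x_1)=S^3-3\eta S^2+4\eta^2S+2\eta.
\]
The limit is $Z^3$. The right side increases in $S$ and vanishes at
$S=-(2\eta)^{1/3}(1+o(1))$. By the Berry--Esseen theorem, the two distribution functions
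differ at zero by at least $cn^{-1/6}$.\qed

\subsection{Proof of Corollary 1.3.}

Apply the construction of Section 2.1 to $\Xi=\binom mrI(h_r)$. The Hoeffding decomposition gives
\[
 n^{r/2}\bar U_n=\UU_n\Xi+n^{-1/2}W,\qquad\E W^2\le C,
\]
where $W$ is a sum of functions of at most $m$ observations. Step 6 remains valid with the
constant in \eqref{taylor} doubled. So it is enough to estimate the probability of
$\Omega'_n\cap\{|F(\tY)-x|\le2n^{-1/2}|W|\}$.

Let $\kappa=\deg F\le r$. Since $F_\kappa$ is a positive constant,
$\{|F-x|\le\eta\}\subset N_\kappa(C\eta^{1/\kappa})$. Use Lemma \ref{tube} if $\kappa\le2$,
Lemma \ref{ell} if $\kappa\ge3$, and the finiteness of $\mu$ if $\eta\ge1$. We obtain
\begin{equation}\label{conc}
 \mu\{|F-x|\le\eta\}\le C\omega_r(\eta).
\end{equation}
By Lemma \ref{loc}, the density of $\tY$ on $\Omega_n'\cap\{1+|W|\ge u\}$ is at most
$Cu^{-1}g^{1/8}$ for $u\ge1$. Also $\omega_r(u\eta)\le u^{1/2}\omega_r(\eta)$. The probability
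in question is therefore at most
\[
 C\sum_{u=1,2,4,\dots}u^{-1}\omega_r(4un^{-1/2})\le C\omega_r(n^{-1/2}),
\]
as required.\qed

\subsection{Proof of Remark 1.4.}

Let $X=(z,\theta)$, where $z$ is uniform on the complex unit circle and $\theta$ is an
independent symmetric sign. Take the kernel of order $r+1$ whose only nonzero projections are
\[
 h_r=\operatorname{Re}(z_1\cdots z_r),\qquad h_{r+1}=\theta_1\cdots\theta_{r+1}.
\]
Put $\eta=n^{-1/2}$. Then $V_n=n^{r/2}\bar U_n$ equals $A_n+\eta B_n$, where $A_n$ and $B_n$ are
independent. The variables $B_n$ have bounded moments of all orders and converge in law to
$H_{r+1}(Z)$. The critical points of $H_{r+1}$ are nondegenerate, so for fixed $\lambda\in(0,1)$
\[
 \sup_a\P(|B_n+a|\le\lambda)\le C\lambda^{1/2}+o(1).
\]
The limit $\Xi$ is a multiple of $\operatorname{Re}\zeta^r$, with $\zeta$ standard complex
Gaussian. Hence $\P(|\Xi|\le s)\ge cs^{2/r}$ for $s\le1$. By \eqref{conc}, $\Xi$ falls in any
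interval of length $s$ with probability at most $Cs^{2/r}$.

Suppose that $d_K(V_n,\Xi)=o(\eta^{2/r})$ along a subsequence. As $B_n$ is tight and independent
of $A_n$, the variable $A_n$ then falls in any interval of length $\eta$ with probability at
most $C\eta^{2/r}$. Summing over the intervals $[l\eta,(l+1)\eta)$, we get
\begin{align*}
 c\lambda^{2/r}-o(1)&\le\eta^{-2/r}\P(|V_n|\le\lambda\eta)\\
 &\le C\sum_{l\in\mathbb Z}\min\{\lambda^{1/2}+o(1),(1+|l|)^{-10}\}
 \le C\lambda^{9/20}+o(1).
\end{align*}
Since $2/r<9/20$ for $r\ge5$, this is impossible for small $\lambda$. For $2\le r\le4$ the
optimality of the exponent follows from Remark 1.2: the two normalizations differ by a factor
$1+O(1/n)$, which does not affect its proof.\qed

\end{document}
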